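\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}\def\T{\mathbb{T}}\def\E{\mathbb{E}}
\def\HH{\mathcal{H}}\def\PP{\mathcal{P}}\def\LL{\mathcal{L}}
\def\NN{\mathcal{N}}\def\WW{\mathcal{W}}\def\DD{\mathcal{D}}\def\II{\mathcal{I}}
\def\KL{\mathrm{KL}}\def\tr{\operatorname{tr}}\def\Var{\operatorname{Var}}

\begin{document}
\title{Gaussian Exploration as Optimal Transport:\\ Entropy-Regularized Mean Field Games\\ with Controlled Volatility on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study entropy-regularized mean field games on the $d$-dimensional torus in which the action multiplies the noise and has a quadratic cost. The reward is an arbitrary smooth function of the state, with Lipschitz dependence on the population. When there is no drift, we solve the stationary game exactly. Its equilibrium state distributions are the logit equilibria of the static game, and the exploration covariance is the temperature $\lambda$ times the inverse Jacobian of an optimal transport map. For monotone rewards, every finite-horizon equilibrium approaches this solution at the exponential rate $\lambda/(12d)$, in time-integrated relative entropy. No constant in the estimate depends on the rewards or on the initial law. A drift adds an explicit error that is also independent of the rewards. In the driftless stationary game, cross-entropy improves the guaranteed mixing rate of Gaussian equilibria without changing their state distributions. In the same game with Shannon entropy, natural policy gradient flow induces the replicator dynamics on states. For monotone rewards it converges at rate $\lambda$, and it can cycle when $\lambda=0$.
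\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) learns only about the states that she visits. The usual way to make her explore is to reward the entropy of her actions. Random actions, however, need not spread the state, and the entropy of the state distribution is generally treated as a separate and harder objective \cite{Hazan}. In a game there is a further question: whether exploration helps the population to reach an equilibrium.

\paragraph{Entropy regularization.}
Guo, Xu and Zariphopoulou \cite{GXZ} brought the exploratory formulation of \cite{WZZ} to mean field games (MFGs). They solved a scalar linear-quadratic (LQ) game in which the action multiplies the noise. They used first the Shannon entropy, and then an enhanced entropy that includes a cross-entropy with the policies of the other agents. Three conclusions were drawn. Entropy prescribes a schedule for exploration. It makes convergence to equilibrium more stable and faster. Cross-entropy increases exploration and should accelerate convergence further.

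The statements about speed rest on the LQ formulas and on an experiment. The later explicit solutions that we know are also LQ \cite{FJ,Liu}. In nonlinear games, entropy has mainly served to make the best response a contraction at high temperature \cite{AKS,CK}. That argument does not describe the equilibrium, and the temperature it needs grows with the data.

\paragraph{Exploration scheduling over long horizons.}
On a long horizon one expects the equilibrium to be nearly stationary away from the two ends. For MFGs with uncontrolled noise, this turnpike property is known under monotonicity \cite{CLLP} and under weak departures from it \cite{CP,CCDE}. The rates depend on the reward, and they must. With additive noise and a quadratic cost for the drift, the optimal stationary diffusion is the ground state transform of a Schr\"odinger operator. For a symmetric double well, its spectral gap is exponentially small in the square root of the barrier height \cite{Simon}.

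\paragraph{Our work.}
We keep the mechanism of \cite{GXZ}, in which exploration sets the volatility, and allow general smooth rewards in any dimension. We work on the torus, with a quadratic action cost. Write $\lambda$ for the Shannon temperature and $L\ge0$ for the defect of Lasry--Lions monotonicity.
\begin{itemize}
\item Without drift, action entropy becomes state entropy. The stationary equilibria correspond exactly to the logit equilibria of the static game, and optimal transport gives the exploration covariance. The equilibrium dynamics have a spectral gap of order at least $\lambda/\sqrt d$ for every reward, and this order is sharp (Theorem \ref{thm:SE}).
\item Among Gaussian equilibria of that game, cross-entropy leaves the set of state distributions unchanged. It raises the bound on the gap to order $(\lambda+\lambda_{CE})/\sqrt d$ (Theorem \ref{thm:EE}).
\item Our main result concerns the finite horizon, with drift allowed (Theorem \ref{thm:T}). Equilibria exist at every temperature. If $\lambda>4L$, all of them satisfy a turnpike estimate with rate $(\lambda-4L)/(12d)$, up to an explicit error that vanishes with the drift. The rewards enter only through $L$, so barriers of any height cause no slowdown. The threshold is optimal within a factor of two.
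\item In the driftless stationary game with Shannon entropy, natural policy gradient flow is explicitly solvable for a class of initial policies that includes all constant covariances. It converges at rate $\lambda-2L$ when $\lambda>2L$, and this threshold is sharp. At $\lambda=0$ it can cycle in a monotone game (Theorem \ref{thm:PG}).
\end{itemize}

\paragraph{Additional related works.}
Backhoff, Wang and Zhang \cite{BWZ} showed that maximizing the log-determinant of the volatility of a martingale on a simplex leads to a Monge--Amp\`ere equation. They also observed that the Monge--Amp\`ere measure is invariant for the time-changed optimal process. This is the closest precursor of Theorem \ref{thm:SE}. Diffusions with an inverse Hessian as covariance appear in \cite{Kol,Chewi}. Poincar\'e inequalities that are uniform in the target are known on $\R^d$ for diffusions built from moment maps \cite{Fathi,CTZ}, and the optimization of the gap on the torus is studied in \cite{Lel}. In those works the diffusion is designed for sampling, whereas here it is chosen by competing agents.

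Our functional inequalities, Lemmas \ref{lem:P}(iv) and \ref{lem:S}, are periodic counterparts of the stability estimates for Kantorovich potentials of Delalande and M\'erigot \cite{DM}. We prove them by another method, which gives explicit polynomial dependence on $d$. The Lyapunov function in Theorem \ref{thm:T} is a modification of the Lasry--Lions duality product \cite{LL,CLLP} by a transport cost. The a priori estimates for the value function adapt the maximum principle arguments used for the K\"ahler--Ricci flow \cite{Cao}. For natural policy gradient flows in Markov decision processes see \cite{Ker}. The relative entropy argument for regularized replicator dynamics is standard \cite{LPS}; our contribution there is the exact reduction to those dynamics.

\paragraph{Organization.}
Section \ref{sec:form} formulates the games. Section \ref{sec:main} states, discusses and proves the results on equilibria. Section \ref{sec:PG} treats policy gradient.

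\section{Mathematical Formulation}\label{sec:form}

The state space is $\T^d=\R^d/\mathbb Z^d$ and the action space is $\R^d$. Let $\PP$ be the set of probability measures on $\T^d$ with the Wasserstein distance $W_1$. Let $\PP_+$ consist of those with a smooth positive density; we identify a measure with its density. We write $\HH(p)=-\int p\ln p$ for the Shannon entropy, $\KL$ for the relative entropy, and $\|\cdot\|_1$ for the total variation norm. Pinsker's inequality reads $\|p-q\|_1^2\le2\KL(p|q)$. For matrices, $|\cdot|$ is the operator norm, and inequalities are between quadratic forms.

\paragraph{Controlled state process with randomized policies.}
Given a flow $\mu=\{\mu_s\}_{s\in[0,T]}$ in $\PP$, the representative agent chooses densities $\pi_s$ on $\R^d$. Following \cite{WZZ,GXZ}, her state satisfies
\begin{equation}\label{eq:state}
dX_s=\Big(b(X_s,\mu_s)+B\!\int u\,\pi_s(u)du\Big)ds+\Big(\int uu^\top\pi_s(u)du\Big)^{1/2}dW_s,\qquad X_0\sim\nu .
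\end{equation}
Here $W$ is a $d$-dimensional Brownian motion, $B$ is a constant matrix and $\nu\in\PP$ is arbitrary. An \emph{admissible policy} is a progressively measurable process $\pi$ for which $\int|u|^2\pi_s(u)du$ is bounded, together with a weak solution of \eqref{eq:state}. The bound may depend on the policy.

\paragraph{Game payoff with entropy regularization.}
For a temperature $\lambda=\lambda_{SE}>0$, the agent maximizes
\begin{equation}\label{eq:J}
J(\pi\,|\,\mu)=\E\Big[\int_0^T\Big(r(X_s,\mu_s)-\frac12\int|u|^2\pi_s(u)du+\lambda\HH(\pi_s)\Big)ds+g(X_T,\mu_T)\Big].
\end{equation}
The action cost takes over the role of the confining quadratic reward in \cite{GXZ}. Without it, the payoff on a compact state space would be unbounded.

\paragraph{Assumptions.}
The following is assumed throughout.
\begin{itemize}
\item[\textbf{(A)}] The functions $r,b,g$ are smooth in $x$. They and each of their $x$-derivatives are bounded and $W_1$-Lipschitz in $\mu$, uniformly in $x$. Moreover $D_x^2g<I$.
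\end{itemize}
We fix a number $L\ge0$ such that
\begin{equation}\label{eq:L}
\int\big(r(\cdot,\mu)-r(\cdot,\mu')\big)\,d(\mu-\mu')\le L\|\mu-\mu'\|_1^2,\qquad\mu,\mu'\in\PP .
\end{equation}
Such an $L$ exists by (A). The reward is \emph{monotone} if $L=0$ is allowed. Adding a function of $x$, or any monotone reward, does not increase the smallest possible $L$.

\begin{definition}[Nash equilibrium]
A pair $(\pi,\mu)$ is a Nash equilibrium (NE) on $[0,T]$ if $\pi$ maximizes $J(\cdot\,|\,\mu)$ among admissible policies and $X_s\sim\mu_s$ for all $s$.
\end{definition}

\paragraph{The stationary game.}
In the stationary game we always take $b=0$ and $B=0$. A stationary profile $(\alpha,\mu)$ consists of $\mu\in\PP$ and an admissible feedback policy $\pi_s=\alpha(\cdot\,;X_s)$ under which $X_s\sim\mu$ for all $s\ge0$. Feedbacks that agree $\mu$-a.e.\ are identified. As in \cite{GXZ}, we may add $\lambda_{CE}\HH_{CE}$ to the running reward in \eqref{eq:J}, where $\lambda_{CE}\ge0$ and
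\[
\HH_{CE}(\pi_s,\alpha,\mu)=-\int\pi_s(u)\int\ln\alpha(u;y)\,\mu(dy)\,du .
\]
The profile is a \emph{stationary NE} if its policy maximizes the upper limit, as $T\to\infty$, of the expected running reward per unit time. When $\lambda_{CE}>0$ we consider only \emph{Gaussian} profiles, for which $\alpha(\cdot\,;x)$ is a centered Gaussian with covariance continuous in $x$. Deviations are never restricted in this way.

\paragraph{The static game.}
Suppose that an agent could choose the law $p$ of her state directly and were paid for its entropy. Her payoff and best response would be
\[
U(p,\mu)=\int r(\cdot,\mu)\,dp+\frac\lambda2\HH(p),\qquad
\Gamma(\mu)=\frac{e^{2r(\cdot,\mu)/\lambda}}{\int e^{2r(x,\mu)/\lambda}dx}.
\]
A fixed point of $\Gamma$ is a \emph{logit equilibrium} \cite{MP}. One exists by Schauder's theorem. It is unique if $\lambda>2L$. Indeed, for two fixed points the left side of \eqref{eq:L} equals $\frac\lambda2(\KL(\mu|\mu')+\KL(\mu'|\mu))$, which is at least $\frac\lambda2\|\mu-\mu'\|_1^2$.

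\paragraph{Periodic optimal transport.}
We use the following theorem \cite{Li}; see also \cite{CL}. For every constant symmetric matrix $G>0$ and every $m\in\PP_+$, there is a smooth periodic function $\phi$, unique up to a constant, such that
\begin{equation}\label{eq:MA}
P[G,m]:=G+D^2\phi>0,\qquad\det P[G,m]=m\det G .
\end{equation}
The linearized equation is elliptic and invertible modulo constants. By the implicit function theorem, $P[G,m]$ is therefore a $C^1$ function of $(G,m)$ in every H\"older space $C^{k,1/2}$. For $G=I$ we denote the solution by $\phi_m$. The map $x+\nabla\phi_m(x)$ is the optimal transport from $m$ to the uniform law. We set
\begin{equation}\label{eq:alpha}
\alpha_m(\cdot\,;x)=\NN\big(0,\ \lambda(I+D^2\phi_m(x))^{-1}\big).
\end{equation}

\section{Shannon Entropy and Enhanced Entropy for Nonlinear Rewards}\label{sec:main}

\subsection{Stationary Game with Shannon Entropy}

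\begin{theorem}[MFG-SE]\label{thm:SE}
Let $b=0$, $B=0$ and $\lambda_{CE}=0$.
\begin{enumerate}
\item[(a)] The stationary NE are exactly the pairs $(\alpha_\mu,\mu)$ in which $\mu$ is a logit equilibrium. For such a pair,
\begin{equation}\label{eq:ent}
\HH(\alpha_\mu(\cdot\,;x))=\frac d2\ln(2\pi e\lambda)-\frac12\ln\mu(x),
\end{equation}
the covariance has $\mu$-average $\lambda I$, and the game value is $U(\mu,\mu)+\frac{\lambda d}2\ln(2\pi\lambda)$.
\item[(b)] The equilibrium state process is reversible, with spectral gap at least $5\lambda/(2\sqrt d)$.
\item[(c)] For all $d$ and $\lambda$ there is a smooth reward $r(x)$ for which the gap is at most $20\pi^2\lambda/\sqrt d$.
\end{enumerate}
\end{theorem}

\subsection{Stationary Game with Enhanced Entropy}

\begin{theorem}[MFG-EE]\label{thm:EE}
Let $b=0$, $B=0$ and $\lambda_{CE}>0$. The Gaussian stationary NE are exactly the pairs $(\NN(0,P[G,\mu]^{-1}),\mu)$ in which $\mu$ is a logit equilibrium and $G>0$ solves
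\begin{equation}\label{eq:G}
\lambda G+\lambda_{CE}\int P[G,\mu]\,d\mu=I .
\end{equation}
This equation has a solution for every $\mu\in\PP_+$. Hence the set of equilibrium state distributions does not depend on $\lambda_{CE}$. In each of these equilibria, the covariance has $\mu$-average at least $(\lambda+\lambda_{CE})I$, and the state process is reversible with spectral gap at least $5(\lambda+\lambda_{CE})/(2\sqrt d)$.
\end{theorem}

\subsection{Game in a Finite Time Horizon}

We return to \eqref{eq:state}--\eqref{eq:J}, with Shannon entropy and with drift. Put
\[
\beta=\sqrt d\,\|b\|_\infty+d^2|B|^2/8 .
\]

\begin{theorem}[Finite horizon]\label{thm:T}
Let $\lambda>0$, $T>0$ and $\nu\in\PP$.
\begin{enumerate}
\item[(a)] A NE exists. In every NE, $\mu_s\in\PP_+$ for $s>0$. The policy is a Gaussian feedback, and its covariance at time $s$ is that of $\alpha_{q_s}$ for some $q_s\in\PP_+$. If $B=0$, the policy equals $\alpha_{q_s}$.
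\item[(b)] Every NE satisfies, for all $p\in\PP_+$ and $0\le s\le t\le T$,
\[
\int_s^t\big(U(p,\mu_z)-U(\mu_z,\mu_z)\big)dz\le\frac d2+\beta(t-s).
\]
\item[(c)] Suppose that $\lambda>4L$, and let $\mu^*$ be the logit equilibrium. For a NE, measure the error in the state distribution and in the exploration covariance by
\[
\DD_s=\KL(\mu_s|\mu^*)+2\int\KL\big(\alpha_{\mu^*}(\cdot\,;x)\,\big|\,\alpha_{q_s}(\cdot\,;x)\big)\mu^*(dx).
\]
Let $\omega=(\lambda-4L)/(12d)$. Then every NE satisfies, for $0\le s\le t\le T$,
\begin{equation}\label{eq:turn}
\int_s^t\DD_z\,dz\le\frac{d}{2(\lambda-4L)}\Big(e^{-\omega s}+e^{-\omega(T-t)}\Big)+\frac{2\beta}{\lambda-4L}\Big(t-s+\frac2\omega\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Part (b) needs no monotonicity. When $\beta=0$, it says that the population has regret at most $d/2$ in the static game, on any horizon. Part (c) also gives a mixing bound that is uniform in the starting point, which a spectral gap alone does not provide.

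\begin{corollary}\label{cor:mix}
Let $b=0$, $B=0$ and $m\in\PP_+$. Under the policy $\alpha_m$, from any initial law,
\[
\KL\big(\mathrm{Law}(X_t)\,|\,m\big)\le\frac d{\lambda t}\,e^{-\lambda t/(24d)},\qquad t>0 .
\]
\end{corollary}

\subsection{Discussion}\label{sec:disc}

\begin{itemize}
\item \emph{The exploration schedule.} By \eqref{eq:ent}, the Shannon reward is, up to a constant, the novelty bonus $-\frac\lambda2\ln\mu(x)$. The average covariance is $\lambda I$ for every reward, and the reward only decides where it is spent. In a driftless monotone game, \eqref{eq:turn} shows that the dependence of the schedule on time dies out, away from $0$ and $T$, on a time scale of at most $12d/\lambda$.

\item \emph{The two temperatures.} The Shannon temperature alone fixes the state distribution. For $d=1$ we have $P[G,\mu]=G\mu$, so the equilibrium variance is
\[
\frac{\lambda+\lambda_{CE}\int\mu(y)^2dy}{\mu(x)} .
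\]
Cross-entropy then runs the same process faster, by the factor $1+(\lambda_{CE}/\lambda)\int\mu^2$.

\item \emph{The rate.} No estimate of the form \eqref{eq:turn} holds for all monotone rewards with $\omega>40\pi^2\lambda/\sqrt d$. To see this, take $\beta=0$, the reward of Theorem \ref{thm:SE}(c), and $g=-\phi_{\mu^*}$. The equilibrium policy is then $\alpha_{\mu^*}$ at all times. If $\nu/\mu^*-1$ is a small multiple of the first nonconstant eigenfunction, then $\KL(\mu_s|\mu^*)$ decays at exactly twice the gap. We leave open the factor of order $\sqrt d$ between the two bounds.

\item \emph{The threshold.} Let $\lambda<2L$. Choose a smooth odd $h$ with $|h|\le1$ and $\int h^2>\lambda/(2L)$. The reward $r(x,\mu)=Lh(x)\int h\,d\mu$ satisfies \eqref{eq:L}. Its logit equilibria correspond to the fixed points of
\[
z\longmapsto\int he^{2Lzh/\lambda}\Big/\int e^{2Lzh/\lambda}.
\]
This function is odd and bounded, with slope above $1$ at the origin, so it has at least three fixed points. Each logit equilibrium $\mu$ gives a constant equilibrium flow on every horizon, for $\beta=0$, $\nu=\mu$ and $g=-\phi_\mu$. Thus $4L$ cannot be lowered below $2L$.

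\item \emph{Scope.} The exact formulas need $b=0$ and $B=0$. With drift, \eqref{eq:turn} gives closeness to $\mu^*$, not convergence. The LQ game on the line in \cite{GXZ} is not a special case of our model. The uniform rates rely on large covariances at rarely visited states, and we make no claim about the cost of discretizing the dynamics.
\end{itemize}

\subsection{Derivations and Proofs of Main Results}

\paragraph{Two functional inequalities.}
Let $\phi$ be smooth and periodic, with $P=G+D^2\phi>0$ and $G>0$. The map $\Theta(x)=x+G^{-1}\nabla\phi(x)$ is $G^{-1}$ times the gradient of a uniformly convex function, and it commutes with integer translations. It is therefore a diffeomorphism of $\R^d$ and of $\T^d$. Its Jacobian determinant $m=\det P/\det G$ belongs to $\PP_+$, and $\Theta$ sends $m$ to Lebesgue measure. In particular $P=P[G,m]$.

\begin{lemma}\label{lem:P}
In this setting, for smooth periodic $h$ and $k$:
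\begin{enumerate}
\item[(i)] $|\nabla\phi|\le\sqrt d\,|G|/2$. If $G=I$, then $\operatorname{osc}\phi\le d/8$.
\item[(ii)] $\int h\tr(P^{-1}D^2k)\,dm=-\int P^{-1}\nabla h\cdot\nabla k\,dm$.
\item[(iii)] $\int P^{-1}dm=G^{-1}$ and $G\le\int P\,dm\le\|m\|_\infty G$.
\item[(iv)] $\Var_m(h)\le\frac15\sqrt d\,|G|\int P^{-1}\nabla h\cdot\nabla h\,dm$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $D^2\phi\ge-G$, we have $0=\phi(x\pm e_i)-\phi(x)\ge\pm\partial_i\phi(x)-G_{ii}/2$. If $G=I$ and $x_0$ maximizes $\phi$, then $\phi(x)\ge\phi(x_0)-|x-x_0|^2/2$. The diameter of $\T^d$ is $\sqrt d/2$.

(ii) The matrix $mP^{-1}$ is a constant multiple of the cofactor matrix of a Hessian, so it is divergence free.

(iii) Define the periodic fields
\[
\zeta(y)=G(\Theta^{-1}(y)-y)=-\nabla\phi(\Theta^{-1}(y)),\qquad N=G+D\zeta=(GP^{-1}G)\circ\Theta^{-1}.
\]
Integrating $N$ gives $G=G(\int P^{-1}dm)G$. Next, integrate $2Ge\cdot e\le Pe\cdot e+P^{-1}Ge\cdot Ge$ against $m$ to get $G\le\int P\,dm$. The upper bound follows from $\int P\,dx=G$.

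(iv) Put $k=h\circ\Theta^{-1}$. The chain rule gives
\begin{equation}\label{eq:dual}
\mathcal E:=\int P^{-1}\nabla h\cdot\nabla h\,dm=\int N^{-1}\nabla k\cdot\nabla k\,dy,\qquad v:=\Var_m(h)=\Var_{dy}(k).
\end{equation}
Solve $-\Delta z=k-\int k$ on $\T^d$. By Fourier series, $\sum_{i,j}\|\partial_{ij}z\|_2^2=\|\Delta z\|_2^2=v$ and $\|\nabla z\|_2^2\le v/(4\pi^2)$. Integration by parts and (i) give
\begin{align*}
\int N\nabla z\cdot\nabla z
&=\int G\nabla z\cdot\nabla z-\int\zeta\cdot\big(D^2z\,\nabla z+\Delta z\,\nabla z\big)\\
&\le|G|\Big(\frac1{4\pi^2}+\frac{\sqrt d}{2\pi}\Big)v\le\frac{\sqrt d\,|G|}5\,v .
\end{align*}
Finally $v=\int\nabla k\cdot\nabla z$, so $v^2\le\mathcal E\int N\nabla z\cdot\nabla z$ by the Cauchy--Schwarz inequality.
\end{proof}

For $m,q\in\PP_+$, define the cost of transport to the uniform law and its Bregman divergence:
\[
\WW(m)=\frac12\int|\nabla\phi_m|^2dm\in[0,d/8],\qquad S(m|q)=\WW(m)-\WW(q)+\int\phi_q\,d(m-q).
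\]

\begin{lemma}\label{lem:S}
For all $m,q\in\PP_+$, we have $0\le S(m|q)\le3d\,\|\sqrt m-\sqrt q\|_2^2$.
\end{lemma}

\begin{proof}
Let $w=\phi_q-\phi_m$. For $\theta\in[0,1]$ put $\Theta_\theta(x)=x+\nabla(\phi_m+\theta w)(x)$ and $M_\theta=D\Theta_\theta>0$. The point $\Theta_1^{-1}(y)$ minimizes the convex function $x\mapsto\phi_q(x)+|x-y|^2/2$ on $\R^d$. Compare with the point $\Theta_0^{-1}(y)$ and integrate in $y$. This gives $S(m|q)\ge0$. By symmetry $S(q|m)\ge0$, so it suffices to bound
\[
\II:=S(m|q)+S(q|m)=\int w\,d(m-q).
\]
Let $w_\theta=w\circ\Theta_\theta^{-1}$. Differentiating $\Theta_\theta(\Theta_\theta^{-1}(y))=y$ gives
\[
\partial_\theta w_\theta=-(M_\theta^{-1}\nabla w\cdot\nabla w)\circ\Theta_\theta^{-1}\le0 .
\]
By Lemma \ref{lem:P}(iv),
\[
\II=\int(w_0-w_1)\,dy\ge\frac5{\sqrt d}\int_0^1\Var_{dy}(w_\theta)\,d\theta .
\]
Hence $\|w_\theta-c\|_2^2\le d\,\II/5$ for some $\theta$ and some constant $c$. The functions $w_0-w_\theta$ and $w_\theta-w_1$ are nonnegative. Their sum has integral $\II$ and is at most $\operatorname{osc}w\le d/4$. Therefore
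\[
\|w_0-w_\theta\|_2+\|w_\theta-w_1\|_2\le\sqrt2\,\|w_0-w_1\|_2\le\sqrt{d\,\II/2}.
\]
It follows that
\[
\|w-c\|_{L^2(m)}+\|w-c\|_{L^2(q)}=\|w_0-c\|_2+\|w_1-c\|_2\le\Big(\frac2{\sqrt5}+\frac1{\sqrt2}\Big)\sqrt{d\,\II}\le\sqrt{3d\,\II}.
\]
Thus $\II=\int(w-c)(\sqrt m+\sqrt q)(\sqrt m-\sqrt q)\,dx\le\sqrt{3d\,\II}\,\|\sqrt m-\sqrt q\|_2$.
\end{proof}

\paragraph{NE derivation for the stationary games.}

\begin{proof}[Proof of Theorems \ref{thm:SE} and \ref{thm:EE}]
\textbf{Step 1 (the control problem).} Fix a stationary profile $(\alpha,\mu)$. If $\lambda_{CE}=0$, let $R=I$. Otherwise let $R=I-\lambda_{CE}\int P_\alpha\,d\mu$, where $P_\alpha$ is the inverse covariance of $\alpha$. Up to a constant, the running reward is
\[
r(x,\mu)-\frac12\int Ru\cdot u\,\pi(u)du+\lambda\HH(\pi).
\]
If $Re\cdot e\le0$ for some $e\ne0$, the constant policies $\NN(0,I+nee^\top)$ have payoffs tending to $+\infty$, and the profile is not a NE. Assume therefore that $R>0$. Put $G=R/\lambda$ and $P=P[G,\Gamma(\mu)]=G+D^2\varphi$. By \eqref{eq:MA}, $r(\cdot,\mu)-\frac\lambda2\ln\det P$ is constant. Hence, for some constant $c$, the running reward equals
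\[
c+\frac\lambda2\int D^2\varphi(x)u\cdot u\,\pi(u)du-\lambda\KL\big(\pi\,|\,\NN(0,P(x)^{-1})\big).
\]
By It\^o's formula, the middle term contributes $\lambda\E[\varphi(X_T)-\varphi(X_0)]$ on $[0,T]$, which is bounded in $T$. So the optimal long-run payoff is $c$. The policy of the profile earns
\[
c-\lambda\int\KL\big(\alpha(\cdot\,;x)\,|\,\NN(0,P(x)^{-1})\big)\mu(dx).
\]
It is optimal if and only if $\alpha=\NN(0,P^{-1})$ $\mu$-a.e.

\textbf{Step 2 (consistency).} The policy $\NN(0,P^{-1})$ has the smooth elliptic generator $\frac12\tr(P^{-1}D^2)$. By Lemma \ref{lem:P}(ii), this generator is reversible for $\Gamma(\mu)$, which is its only invariant law. A NE must therefore have $\mu=\Gamma(\mu)$, and the definition of $G$ becomes \eqref{eq:G}. Conversely, if $\mu=\Gamma(\mu)$ and \eqref{eq:G} holds, then $(\NN(0,P[G,\mu]^{-1}),\mu)$ is a stationary profile, and it is a NE by Step 1.

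For $\lambda_{CE}=0$ we get $G=I/\lambda$ and $\alpha=\alpha_\mu$. The Gaussian entropy formula gives \eqref{eq:ent}, and Lemma \ref{lem:P}(iii) gives the average covariance. Together they give the game value.

\textbf{Step 3 (solving \eqref{eq:G}).} Let
\[
\Psi(G)=\lambda I+\lambda_{CE}\,G^{-1/2}\Big(\int P[G,\mu]\,d\mu\Big)G^{-1/2}.
\]
By Lemma \ref{lem:P}(iii), the continuous map $G\mapsto\Psi(G)^{-1}$ preserves the compact convex set of symmetric matrices with
\[
(\lambda+\lambda_{CE}\|\mu\|_\infty)^{-1}I\le G\le(\lambda+\lambda_{CE})^{-1}I .
\]
Brouwer's theorem gives a fixed point, which solves \eqref{eq:G}. The same lemma shows that every solution satisfies $(\lambda+\lambda_{CE})G\le I$. The average covariance is $G^{-1}$, and by Lemma \ref{lem:P}(ii) and (iv) the gap is at least $5/(2\sqrt d\,|G|)$.

\textbf{Step 4 (sharpness of the gap).} Put
\[
\xi(y)=d^{-1/2}\sum_{i=1}^d\cos2\pi y_i,\qquad\chi(z)=\sqrt{1+z^2},\qquad A=\frac{\sqrt d}{8\pi^2},\qquad\psi=A\chi(\xi).
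\]
Since $|\chi'|\le1$ and $|D^2\xi|\le4\pi^2/\sqrt d$,
\[
N:=I+D^2\psi\ge\tfrac12I+A\chi''(\xi)\nabla\xi\nabla\xi^\top .
\]
The Legendre transform of $|y|^2/2+\psi$ is $|x|^2/2+\phi$, with $\phi$ smooth and periodic. Take $r=\frac\lambda2\ln\det(I+D^2\phi)$. By \eqref{eq:dual}, the gap is at most $\frac\lambda2\int N^{-1}\nabla k\cdot\nabla k\,dy/\Var_{dy}(k)$ for every nonconstant smooth $k$.

Choose $k=\chi'(\xi)$. Then $N^{-1}\nabla k\cdot\nabla k\le\chi''(\xi)/A\le1/A$. The law of $\xi$ is symmetric, with $\int\xi^2=1/2$ and $\int\xi^4\le3/4$. Hence
\[
\Var_{dy}(k)=\int\frac{\xi^2}{1+\xi^2}\ge\frac{(\int\xi^2)^2}{\int(\xi^2+\xi^4)}\ge\frac15 .
\]
The gap is thus at most $5\lambda/(2A)=20\pi^2\lambda/\sqrt d$.
\end{proof}

\paragraph{NE derivation for the finite horizon.}
Fix a flow $\mu$ and write $b=b(\cdot,\mu_s)$. For smooth $\phi$ with $M=I+D^2\phi>0$, define
\[
\bar u=-M^{-1}B^\top\nabla\phi,\qquad\pi^\phi=\NN(\bar u,\lambda M^{-1}),\qquad F(\phi)=\frac\lambda2\ln\det M-\frac12M\bar u\cdot\bar u+b\cdot\nabla\phi .
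\]
Let $\LL^\pi$ be the generator of \eqref{eq:state} for the action density $\pi$. Put $\LL_\phi=\LL^{\pi^\phi}$ and $\kappa=\frac{\lambda d}2\ln(2\pi\lambda)$. Completing the square gives, for every $\pi$ with a finite second moment,
\begin{equation}\label{eq:gibbs}
\LL^\pi\phi+\frac12\int|u|^2\pi(u)du-\lambda\HH(\pi)+\kappa=F(\phi)+\lambda\KL(\pi|\pi^\phi).
\end{equation}
Thus $F$ is an infimum of affine functions of $(\nabla\phi,D^2\phi)$. Applying \eqref{eq:gibbs} with $\pi=\pi^\phi$, first to $\phi$ and then to another such function $\phi'$, gives
\begin{equation}\label{eq:conc}
\LL_\phi(\phi-\phi')\le F(\phi)-F(\phi').
\end{equation}
The HJB equation is the parabolic Monge--Amp\`ere equation
\begin{equation}\label{eq:HJB}
\partial_s\phi_s+F(\phi_s)=r(\cdot,\mu_s),\qquad\phi_T=-g(\cdot,\mu_T).
\end{equation}

\begin{lemma}\label{lem:HJB}
Let $s\mapsto\mu_s$ be $\frac12$-H\"older in $W_1$. Then \eqref{eq:HJB} has a classical solution with
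\[
C^{-1}I\le I+D^2\phi_s\le CI,
\]
where $C$ depends on the data but not on the flow. For some $\gamma\in(0,1)$, every $x$-derivative of $\phi$ is bounded in $C^{1+\gamma/2,\,2+\gamma}$ in terms of the data and the H\"older constant of the flow.
\end{lemma}

\begin{proof}
Reverse time. The equation becomes $\partial_s\phi=Z+b\cdot\nabla\phi-r$, where $Z=\frac\lambda2\ln\det M-\frac12M\bar u\cdot\bar u$ is a smooth concave function of $(\nabla\phi,D^2\phi)$. Its linearization is
\[
\LL_0=\tfrac12\tr(aD^2)+B\bar u\cdot\nabla,\qquad a=\lambda M^{-1}+\bar u\bar u^\top,
\]
and $\LL:=\LL_\phi=\LL_0+b\cdot\nabla$. By (A) and the compactness of $\T^d\times\PP$, the initial matrix $M$ is bounded below uniformly in the flow. So a solution with $M>0$ exists for a short time, and it is smooth in $x$ by the Schauder estimates. We bound it on its interval of existence, using no time regularity of $b$ or $r$.

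The maximum principle gives $|\phi|\le\|g\|_\infty+T\|r\|_\infty$, and Lemma \ref{lem:P}(i) bounds $\nabla\phi$. For a unit vector $e$, concavity gives
\[
(\partial_s-\LL)\phi_{ee}\le2b_e\cdot\nabla\phi_e+b_{ee}\cdot\nabla\phi-r_{ee}\le C(1+|D^2\phi|).
\]
Since $D^2\phi\ge-I$, the maximum principle and Gr\"onwall's lemma yield $M\le CI$.

For the lower bound, note that $\partial_sZ=\LL_0\partial_s\phi$ and $\partial_kZ=\LL_0\partial_k\phi$. Hence
\[
(\partial_s-\LL)Z=\sum_k\big(\partial_k\phi\,\LL_0b_k+a\nabla b_k\cdot\nabla\partial_k\phi\big)-\LL_0r\ge-C_1(1+\tr a),
\]
where we used $|\bar u|\le1+\tr a$. By \eqref{eq:gibbs} and $a\ge\lambda M^{-1}$,
\[
(\partial_s-\LL)\phi=\frac12\tr a+\frac\lambda2\ln\det M-\frac{\lambda d}2-r\ge\frac14\tr a-C .
\]
Therefore $(\partial_s-\LL)(Z+4C_1\phi)\ge-C$, and the maximum principle gives $Z\ge-C$. So $\det M$ is bounded below. With $M\le CI$, this gives $M\ge C^{-1}I$ after enlarging $C$.

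The infimum defining $F$ can now be restricted to Gaussians whose means and covariances lie in a fixed compact nondegenerate set. Thus $\phi$ solves a uniformly parabolic Bellman equation with H\"older coefficients and smooth initial data. The Evans--Krylov theorem \cite{Krylov,Wang} bounds such a solution in $C^{1+\gamma/2,\,2+\gamma}$. Differentiation in $x$ and the Schauder estimates bound all $x$-derivatives in the same space. The solution therefore extends to $[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:T}]
\textbf{Step 1 (verification).} Let $\mu$ be $\frac12$-H\"older, and let $\phi$ be given by Lemma \ref{lem:HJB}. It\^o's formula, \eqref{eq:gibbs} and \eqref{eq:HJB} give, for every admissible $\pi$,
\[
J(\pi\,|\,\mu)=\kappa T-\int\phi_0\,d\nu-\lambda\E\int_0^T\KL\big(\pi_s\,|\,\pi^{\phi_s}(\cdot\,;X_s)\big)ds .
\]
So the feedback $\pi^{\phi_s}$ is the unique optimal policy. The same identity, started from any $(s,x)$, shows that $\phi$ is unique.

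Admissible policies have bounded drift and volatility, so the flow of every NE is $\frac12$-H\"older. Its policy is therefore $\pi^{\phi_s}$. Put $q_s=\det(I+D^2\phi_s)\in\PP_+$. Then $\phi_s=\phi_{q_s}$ up to a constant, which gives the form of the covariance. The operator $\LL_{\phi_s}$ is uniformly elliptic, and its coefficients have H\"older $x$-derivatives of all orders. By linear parabolic theory \cite{Friedman}, $\mu_s\in\PP_+$ for $s>0$, and $\mu$ is a classical solution of $\partial_s\mu_s=\LL_{\phi_s}^*\mu_s$ on $(0,T]$.

\textbf{Step 2 (a fixed point).} By Lemma \ref{lem:HJB}, the optimal drift and volatility are bounded independently of the flow. So, for some $C'$, the law of the optimal state always lies in the compact convex set of flows with $\mu_0=\nu$ and $W_1(\mu_s,\mu_t)\le C'|t-s|^{1/2}$.

Suppose that $\mu^n\to\mu$ uniformly in this set. The bounds of Lemma \ref{lem:HJB} and uniqueness imply that the solutions $\phi^n$ converge to $\phi$ with all $x$-derivatives. The coefficients of the optimal state equations then converge uniformly, with uniform Lipschitz constants, and so their laws converge. Schauder's theorem gives a NE. This proves (a).

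\textbf{Step 3 (a Lyapunov function).} Fix any NE and $p\in\PP_+$. For $s\in(0,T]$ set
\begin{equation}\label{eq:Lam}
\Lambda_s=\WW(\mu_s)-\WW(p)+\int\phi_s\,d(\mu_s-p)=S(\mu_s|q_s)-S(p|q_s).
\end{equation}
By Lemma \ref{lem:P}(i), $|\Lambda_s|\le d/4$. By Lemma \ref{lem:S}, $S(\mu_{s'}|\mu_s)=O(|s'-s|^2)$, which means that $\frac d{ds}\WW(\mu_s)=-\int\phi_{\mu_s}\partial_s\mu_s\,dx$. Write $r_s=r(\cdot,\mu_s)$. The forward equation, \eqref{eq:HJB} and \eqref{eq:conc} give
\begin{align*}
\dot\Lambda_s&=\int\LL_{\phi_s}(\phi_s-\phi_{\mu_s})\,d\mu_s+\int\big(r_s-F(\phi_s)\big)\,d(\mu_s-p)\\
&\le\int r_s\,d(\mu_s-p)-\int F(\phi_{\mu_s})\,d\mu_s+\int F(\phi_s)\,dp .
\end{align*}
We have $\det(I+D^2\phi_{\mu_s})=\mu_s$. By Lemma \ref{lem:P}, $|\nabla\phi_{\mu_s}|\le\sqrt d/2$ and $\int\tr(I+D^2\phi_{\mu_s})^{-1}d\mu_s=d$. Hence
\[
-\int F(\phi_{\mu_s})\,d\mu_s\le\frac\lambda2\HH(\mu_s)+\frac{d^2|B|^2}8+\frac{\sqrt d}2\|b\|_\infty .
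\]
Dropping the nonpositive term in $F(\phi_s)$ gives
\[
\int F(\phi_s)\,dp\le\frac\lambda2\int\ln q_s\,dp+\frac{\sqrt d}2\|b\|_\infty=-\frac\lambda2\HH(p)-\frac\lambda2\KL(p|q_s)+\frac{\sqrt d}2\|b\|_\infty .
\]
Altogether,
\begin{equation}\label{eq:key}
\dot\Lambda_s\le U(\mu_s,\mu_s)-U(p,\mu_s)-\frac\lambda2\KL(p|q_s)+\beta .
\end{equation}
Integrating and using $|\Lambda|\le d/4$ proves (b).

\textbf{Step 4 (exponential decay).} Take $p=\mu^*$, and write $M^*=I+D^2\phi_{\mu^*}$. The formula for the relative entropy of two Gaussians gives
\[
2\KL(\alpha_{\mu^*}|\alpha_{q_s})=\tr\big((M^*)^{-1}D^2(\phi_s-\phi_{\mu^*})\big)+\ln(\mu^*/q_s).
\]
The trace has $\mu^*$-integral zero by Lemma \ref{lem:P}(ii). Therefore
\[
\DD_s=\KL(\mu_s|\mu^*)+\KL(\mu^*|q_s).
\]
Since $r(\cdot,\mu^*)-\frac\lambda2\ln\mu^*$ is constant, \eqref{eq:L} and Pinsker's inequality give
\begin{align*}
U(\mu_s,\mu_s)-U(\mu^*,\mu_s)&=\int\big(r_s-r(\cdot,\mu^*)\big)\,d(\mu_s-\mu^*)-\frac\lambda2\KL(\mu_s|\mu^*)\\
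&\le-\frac{\lambda-4L}2\KL(\mu_s|\mu^*).
\end{align*}
Thus \eqref{eq:key} implies
\begin{equation}\label{eq:diss}
\dot\Lambda_s\le-\frac{\lambda-4L}2\DD_s+\beta .
\end{equation}
By \eqref{eq:Lam}, $\Lambda_s$ is a difference of two nonnegative terms. Lemma \ref{lem:S}, the triangle inequality and the bound $\|\sqrt m-\sqrt q\|_2^2\le\KL(m|q)$ give
\[
|\Lambda_s|\le3d\max\big\{\|\sqrt{\mu_s}-\sqrt{q_s}\|_2^2,\ \|\sqrt{\mu^*}-\sqrt{q_s}\|_2^2\big\}\le6d\,\DD_s .
\]
Hence $\dot\Lambda\le-\omega|\Lambda|+\beta$. Integrate $\dot\Lambda\le-\omega\Lambda+\beta$ on $(0,s]$ and $\dot\Lambda\le\omega\Lambda+\beta$ on $[t,T]$. Since $|\Lambda|\le d/4$,
\[
\Lambda_s\le\frac d4e^{-\omega s}+\frac\beta\omega,\qquad\Lambda_t\ge-\frac d4e^{-\omega(T-t)}-\frac\beta\omega .
\]
Integrating \eqref{eq:diss} from $s$ to $t$ proves \eqref{eq:turn} for $s>0$. The case $s=0$ follows by monotone convergence.
\end{proof}

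\begin{proof}[Proof of Corollary \ref{cor:mix}]
Take $r=\frac\lambda2\ln m$ and $g=-\phi_m$. Then $L=\beta=0$, $\mu^*=m$, and $\phi_s\equiv\phi_m$ solves \eqref{eq:HJB}. So $\alpha_m$ is the equilibrium policy on every horizon. Apply \eqref{eq:turn} on $[t/2,t]$ and let $T\to\infty$. Since $m$ is invariant, $\KL(\mu_s|m)$ is nonincreasing in $s$. Therefore $\frac t2\KL(\mu_t|m)\le\frac d{2\lambda}e^{-\lambda t/(24d)}$.
\end{proof}

\section{Mean Field Policy Gradient with Exploration}\label{sec:PG}

In the experiment of \cite{GXZ}, policy gradient failed to converge at zero temperature and converged faster as the temperature increased. We prove this behavior for natural policy gradient in our stationary game. Gradients are exact and the learning time $\tau$ is continuous. We do not analyze the sampled algorithm of \cite{GXZ}.

\subsection{Set-up}

Let $b=0$, $B=0$ and $\lambda_{CE}=0$, and allow $\lambda\ge0$. Suppose that all agents use $\alpha=\NN(0,P^{-1})$, where $P$ is a smooth positive definite matrix field. Let $\mu_P$ be the invariant law. Policy evaluation returns the relative value function $V_P$, which is determined up to a constant by
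\begin{equation}\label{eq:eval}
\tfrac12\tr\big(P^{-1}(D^2V_P-I)\big)+r(\cdot,\mu_P)-\tfrac\lambda2\ln\det P=\text{constant}.
\end{equation}
Natural policy gradient moves the log-density of the policy along the regularized advantage:
\[
\partial_\tau\ln\alpha(u;x)=\tfrac12(D^2V_P(x)-I)u\cdot u-\lambda\ln\alpha(u;x)-c_\tau(x),
\]
where $c_\tau(x)$ preserves the total mass. Equivalently,
\begin{equation}\label{eq:NPG}
\partial_\tau P=I-D^2V_P-\lambda P .
\end{equation}
The policy and the population are updated together, with no inner loop. Let $\mathcal K$ be the class of fields $P[G,m]$ with $G>0$ and $m\in\PP_+$. It contains all constant positive definite matrices. Solutions of \eqref{eq:NPG} are understood to be $C^1$ in $\tau$ with values in every $C^k(\T^d)$.

\subsection{Results}

\begin{theorem}[Policy gradient]\label{thm:PG}
For $\lambda\ge0$ and $P_0\in\mathcal K$, equation \eqref{eq:NPG} has a unique solution in $\mathcal K$, defined for all $\tau\ge0$. The state distribution $\mu_\tau=\mu_{P_\tau}$ follows the regularized replicator dynamics
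\begin{equation}\label{eq:rep}
\partial_\tau\ln\mu_\tau=2r(\cdot,\mu_\tau)-\lambda\ln\mu_\tau-\int\big(2r(\cdot,\mu_\tau)-\lambda\ln\mu_\tau\big)d\mu_\tau .
\end{equation}
\begin{enumerate}
\item[(a)] If $\lambda>2L$ and $\mu^*$ is the logit equilibrium, then
\[
\KL(\mu^*|\mu_\tau)\le e^{-(\lambda-2L)\tau}\KL(\mu^*|\mu_0),
\]
and $P_\tau^{-1}$ converges smoothly to the covariance of $\alpha_{\mu^*}$.
\item[(b)] If $\lambda>0$ and $r=\delta\Phi/\delta\mu$ for a potential $\Phi$ on $\PP$, then every limit point of $(\NN(0,P_\tau^{-1}),\mu_\tau)$ is a stationary NE.
\item[(c)] If $\lambda=0$, there are a monotone reward and a $P_0\in\mathcal K$ for which $\mu_\tau$ is periodic and nonconstant.
\end{enumerate}
\end{theorem}

The threshold in (a) cannot be lowered. For $0<\lambda<2L$, the example of Section \ref{sec:disc} has several stationary NE, and each is a rest point of \eqref{eq:NPG}.

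\begin{proof}
Let $P_\tau=P[G_\tau,\mu_\tau]$ be a $C^1$ curve in $\mathcal K$. Then $G_\tau=\int P_\tau dx$, and $\mu_{P_\tau}=\mu_\tau$ by Lemma \ref{lem:P}(ii). Suppose that the curve solves \eqref{eq:NPG}. Integration in $x$ gives
\begin{equation}\label{eq:Gdot}
\dot G_\tau=I-\lambda G_\tau .
\end{equation}
By \eqref{eq:eval},
\[
\partial_\tau\ln\det P_\tau=\tr(P_\tau^{-1}\partial_\tau P_\tau)=2r(\cdot,\mu_\tau)-\lambda\ln\det P_\tau+\text{constant}.
\]
Since $\det P_\tau=\mu_\tau\det G_\tau$, this is \eqref{eq:rep}.

Conversely, suppose that \eqref{eq:rep} and \eqref{eq:Gdot} hold. By \eqref{eq:Gdot}, $\partial_\tau P_\tau+\lambda P_\tau=I-D^2V$ for a smooth periodic $V$. The same calculation shows that $V$ solves \eqref{eq:eval}, so \eqref{eq:NPG} holds.

Equation \eqref{eq:Gdot} has a global positive definite solution. The solutions of \eqref{eq:rep} are given by $\mu_\tau=e^{f_\tau}/\int e^{f_\tau}$, where
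\[
\dot f_\tau=2r\Big(\cdot,\ e^{f_\tau}\Big/\!\int e^{f_\tau}\Big)-\lambda f_\tau,\qquad f_0=\ln\mu_0 .
\]
By (A), the right side is globally Lipschitz on each $C^k(\T^d)$. This proves existence and uniqueness. If $\lambda>0$, then $G_\tau\to I/\lambda$, and $f_\tau$ and $\dot f_\tau$ are bounded in each $C^k$. Hence $\mu_\tau$ is bounded below, and $\mu_\tau$ and $P_\tau$ are precompact in $C^\infty$.

(a) The function $2r(\cdot,\mu^*)-\lambda\ln\mu^*$ is constant, so \eqref{eq:rep} gives
\[
\frac d{d\tau}\KL(\mu^*|\mu_\tau)=2\int\big(r(\cdot,\mu_\tau)-r(\cdot,\mu^*)\big)d(\mu_\tau-\mu^*)-\lambda\big(\KL(\mu^*|\mu_\tau)+\KL(\mu_\tau|\mu^*)\big).
\]
By \eqref{eq:L} and Pinsker's inequality, the right side is at most $-(\lambda-2L)\KL(\mu^*|\mu_\tau)$. This gives the rate. Smooth convergence follows from precompactness.

(b) The bounded function $2\Phi(\mu_\tau)+\lambda\HH(\mu_\tau)$ has derivative $\Var_{\mu_\tau}(2r(\cdot,\mu_\tau)-\lambda\ln\mu_\tau)$. This derivative is nonnegative, integrable and Lipschitz in $\tau$, so it tends to zero. Every limit point of $\mu_\tau$ is therefore a logit equilibrium. Since $G_\tau\to I/\lambda$, Theorem \ref{thm:SE} applies.

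(c) Let $r(x,\mu)=\int\sin2\pi(x_1-y_1)\,\mu(dy)$. The kernel is antisymmetric, so \eqref{eq:L} holds with $L=0$. Take $\mu_0\propto e^{\cos2\pi x_1}$ and $P_0=P[I,\mu_0]$, and put $c=\int\cos(2\pi y_1)\mu_0(dy)>0$. For
\[
\mu_\tau(x)\propto\exp\big(\cos(2\pi x_1-2c\tau)\big)
\]
we have $r(x,\mu_\tau)=c\sin(2\pi x_1-2c\tau)$. So this traveling wave solves \eqref{eq:rep} with $\lambda=0$.
\end{proof}

\end{document}
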